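# Convergence of W-Flow Particle Dynamics via a Single Comparison Estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

W-Flow trains a one-step generator by moving finitely many particles along a discretized Wasserstein gradient flow. Han et al. proved that the underlying nonlinear continuity equation has a unique weak solution, and that the particles converge to it with an explicit error bound. We give a shorter proof of this theorem, with the same hypotheses and constants. The flow is lifted to one ordinary differential equation in a Hilbert space, and one Gronwall estimate is applied twice. Applied to an Euler polygon, it gives the whole error bound. Applied to a Gaussian smoothing of an arbitrary weak solution, it gives uniqueness. The second application rests on a one-line conditional expectation inequality, which replaces the representation theorem for weak solutions used in the standard proofs. We also treat the Sinkhorn velocity directly, without a stability theorem for Schrödinger potentials.

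## 1 Introduction

A generator can be trained by prescribing how its output distribution should move toward the data. In W-Flow [14], this motion is a continuity equation whose velocity depends on the current distribution and on the target. An algorithm has only finitely many particles, finitely many target samples, and a positive step size. The main theorem of Han et al. [14, Theorem 3.1, formally Theorem B.4] shows that the equation is well posed and bounds the error caused by these three approximations.

Their proof introduces a continuous-time particle system and derives a stability estimate along characteristics. It then constructs the solution as a Cauchy limit, bounds its moments, passes to the limit in the weak formulation, and adds a separate Euler estimate. The known lift to random variables [4] shortens the construction. However, the lift alone proves uniqueness only among solutions that follow trajectories. Reaching all weak solutions normally takes a further theorem. This suggests a question:

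> *Can the estimate that controls the particles also control every weak solution?*

We show that it can. After convolution with a Gaussian of width $\delta$, any weak solution is the law of a path that solves the lifted equation up to an error $O(\delta)$. The particle measure is also the law of an approximate solution. Uniqueness and convergence therefore follow from the same inequality.

The complete proof is in Appendix B.1. It uses no lemma of [14], no uniqueness theorem for linear continuity equations, and no superposition principle.

## 2 Related work

**Mean-field limits and particle schemes.** Stability by coupling characteristics goes back to Dobrushin [9]. Piccoli and Rossi [16] study numerical schemes for nonlocal velocities, and the proof in [14] belongs to this tradition. Such arguments require weak solutions to be transported by their characteristics. This can be shown by duality, as in [6], and is used as a known fact in [14].

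**Lifts to random variables.** The lift is due to Lions; see [3, Chapter 5]. The closest earlier work is that of Cavagnari, Savaré and Sodini [4, 5]. They obtain well-posedness, mean-field limits and convergent schemes for a larger class of fields, through maximal dissipative operators and evolution variational inequalities. Our existence step is the elementary Lipschitz case of their construction. Our Euler step is the classical comparison of approximate solutions [13, Section I.10]. Recent work with lifts [11, 12] passes from curves of measures to trajectories by the superposition principle.

**Regularization of continuity equations.** We take the Gaussian smoothing of density and flux, and the construction of its flow, from Ambrosio, Gigli and Savaré [1, Section 8.1]. There they begin the proof of the superposition principle, which continues with tightness on path space and identification of a limit. Our contribution is inequality (9), which makes that continuation unnecessary here. We have not found this argument in the literature, although conditional expectations of lifted velocities also play a role in [4].

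**Stability of entropic transport.** Han et al. handle the Sinkhorn velocity through a theorem of Carlier, Chizat and Laborde [2]. Feng [10] builds on their well-posedness result to study long times. Divol, Niles-Weed and Pooladian [8] prove stability of barycentric projections in the target, with a constant of order $R^2/\varepsilon$. Lemma B.4 is a variant of their symmetrized entropy argument in which both marginals move.

## 3 Method

### 3.1 Lifting the flow to a Hilbert space

**Population dynamics.** Let $\mathcal P_2$ be the set of probability measures on $\mathbb R^d$ with finite second moment, equipped with the Wasserstein distance $\mathcal W_2$. Write $m_2(q)=(\int|x|^2dq)^{1/2}$. Fix $q_0,p\in\mathcal P_2$ and a velocity field $V_{q,p}(x)$. A *weak solution* of $\partial_tq_t+\nabla\cdot(q_tV_{q_t,p})=0$ is a curve $q\in C([0,T];\mathcal P_2)$ starting at $q_0$ such that

$$
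\int\varphi\,dq_t-\int\varphi\,dq_0=\int_0^t\!\!\int\nabla\varphi\cdot V_{q_s,p}\,dq_s\,ds
\qquad\text{for all }\varphi\in C_c^1(\mathbb R^d),\ t\in[0,T]. \tag{1}
$$

If $\|V_{q_s,p}\|_{L^2(q_s)}$ is bounded in $s$, then (1) extends to all $C^1$ functions with bounded gradient. To see this, multiply $\varphi$ by a cutoff $\zeta(x/n)$ and use dominated convergence.

**The lift.** Regard $[0,1]$ with Lebesgue measure as a probability space, unrelated to the sampling of the particles. Let $H=L^2([0,1];\mathbb R^d)$, with norm $\|\cdot\|$, and write $[X]$ for the law of $X$. Every probability measure on $\mathbb R^d\times\mathbb R^d$ is the law of a pair of random vectors on this space. Moreover, $\|X\|=m_2([X])$ and $\mathcal W_2([X],[Y])\le\|X-Y\|$. Define

$$
F_p:H\to H,\qquad F_p(X):=V_{[X],p}(X). \tag{2}
$$

**Approximate solutions.** We say that a continuous path $Y:[0,T]\to H$ has *defect at most $a$* if

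$$
\Big\|Y_t-Y_0-\int_0^tF_p(Y_s)\,ds\Big\|\le at\qquad\text{for all }t\in[0,T]. \tag{3}
$$

### 3.2 Instantiation with the Sinkhorn velocity

For $\varepsilon>0$, let $\pi^\varepsilon_{q,p}$ be the coupling of $q$ and $p$ that minimizes $\int\frac12|x-y|^2d\pi+\varepsilon D_{\rm KL}(\pi\,\|\,q\otimes p)$. W-Flow uses the velocity

$$
V^\varepsilon_{q,p}:=T^\varepsilon_{q,p}-T^\varepsilon_{q,q},\qquad
T^\varepsilon_{q,p}(x):=\int y\,\pi^\varepsilon_{q,p}(dy\mid x). \tag{4}
$$

After lifting, all these couplings become densities on the same square $[0,1]^2$, with uniform marginals. They can then be compared directly, as we do in Appendix B.2.

### 3.3 Particle dynamics

Let $\widehat p^M$ be the empirical measure of $M$ i.i.d. samples from $p$. Draw $x_1(0),\dots,x_N(0)$ i.i.d. from $q_0$, with empirical measure $\widehat q_0^N$. For a step size $\eta>0$, put $t_k=k\eta$. The interpolated Euler scheme is defined, for $t\in[t_k,t_{k+1}]$, by

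$$
x_i(t)=x_i(t_k)+(t-t_k)\,V_{\widehat q_{t_k}^{N,M,\eta},\,\widehat p^M}\big(x_i(t_k)\big),
\qquad
\widehat q_t^{N,M,\eta}:=\frac1N\sum_{i=1}^N\delta_{x_i(t)}. \tag{5}
$$

**Theorem 3.1 (Informal; Han et al. [14]).** *For a Lipschitz velocity of linear growth, there is exactly one weak solution $q$. Almost surely, $\widehat q^{N,M,\eta}_t\to q_t$ in $\mathcal W_2$, uniformly on $[0,T]$, as $N,M\to\infty$ and $\eta\to0$. The same holds for the Sinkhorn velocity when $q_0$ and $p$ have bounded support.*

**Why smoothing produces a small defect.** Suppose that $U$ has the law of a weak solution at some time, and that $\widetilde U$ is $U$ plus a little Gaussian noise. The smoothed solution moves with velocity $\mathbb E[F_p(U)\mid\widetilde U]$, whereas the lifted equation asks for $F_p(\widetilde U)$. The latter is already a function of $\widetilde U$, and it is close to $F_p(U)$. Since conditional expectation is a contraction, the two velocities are close.

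Appendix B contains the precise statements and all proofs.

## 4 Conclusion

The W-Flow convergence theorem follows from comparing an exact solution of a Lipschitz ODE with an approximate one. Initial sampling perturbs the starting point, while target sampling and time discretization contribute to the defect. Smoothed weak solutions have arbitrarily small defect, so the same comparison proves uniqueness.

## References

[1] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. 2nd ed., Birkhäuser, 2008.

[2] G. Carlier, L. Chizat, M. Laborde. Displacement smoothness of entropic optimal transport. *ESAIM: COCV*, 2024. arXiv:2210.00225.

[3] R. Carmona, F. Delarue. *Probabilistic Theory of Mean Field Games with Applications I*. Springer, 2018.

[4] G. Cavagnari, G. Savaré, G. E. Sodini. A Lagrangian approach to totally dissipative evolutions in Wasserstein spaces. arXiv:2305.05211.

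[5] G. Cavagnari, G. Savaré, G. E. Sodini. Stochastic Euler schemes and dissipative evolutions in the space of probability measures. arXiv:2505.20801.

[6] G. Crippa, M. Lécureux-Mercier. Existence and uniqueness of measure solutions for a system of continuity equations with non-local flow. arXiv:1112.4132.

[7] S. Di Marino, A. Gerolin. An optimal transport approach for the Schrödinger bridge problem and convergence of Sinkhorn algorithm. *J. Sci. Comput.* 85, 2020.

[8] V. Divol, J. Niles-Weed, A.-A. Pooladian. Tight stability bounds for entropic Brenier maps. arXiv:2404.02855.

[9] R. L. Dobrushin. Vlasov equations. *Funct. Anal. Appl.* 13, 1979.

[10] A. X. Feng. Long-time error bounds for the Sinkhorn Wasserstein gradient flow. arXiv:2611.38478.

[11] M. Fornasier, J. Klemenc, A. Scagliotti. A Lions lift framework for gradient and Newtonian evolutions in Wasserstein spaces. arXiv:2611.24761.

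[12] E. Goncharova, N. Pogodaev, M. Staritsyn. Local projected controllability of nonlocal continuity equations. arXiv:2610.22550.

[13] E. Hairer, S. P. Nørsett, G. Wanner. *Solving Ordinary Differential Equations I*. 2nd ed., Springer, 1993.

[14] J. Han, P. Li, Q. Guo, R. Xu, S. Ermon, E. J. Candès. One-step generative modeling via Wasserstein gradient flows. arXiv:2605.11755.

[15] M. Nutz. *Introduction to Entropic Optimal Transport*. Lecture notes, Columbia University, 2022.

[16] B. Piccoli, F. Rossi. Transport equation with nonlocal velocity in Wasserstein spaces: convergence of numerical schemes. *Acta Appl. Math.* 124, 2013.

[17] V. S. Varadarajan. On the convergence of sample probability distributions. *Sankhyā* 19, 1958.

[18] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

# Appendix

## A Additional discussions

**Comparison with the original proof.** The table lists the ingredients of [14, Appendix B] and what replaces them.

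| Ingredient in [14] | Here |
|---|---|
| Continuous-time particle system | Not needed |
| Cauchy limit, uniform moments, limit in the weak form | The chain rule |
| Characteristic representation of weak solutions (quoted) | Inequality (9) and a classical smooth flow (proved) |
| Stability estimate and separate Euler estimate | The single estimate (8) |
| Stability of Schrödinger potentials (quoted) | Lemma B.4 (proved) |

**Tools used.** Beyond basic integration and the existence of optimal couplings, Appendix B.1 uses three standard facts.

- A globally Lipschitz ODE in a Banach space has a global solution (Picard–Lindelöf), and Gronwall's inequality applies.
- If $v_t(x)$ and $\nabla v_t(x)$ are continuous in $(t,x)$, the local flow $\Phi_t$ of $v$ is injective and $C^1$. It satisfies Liouville's formula $\partial_t\det\nabla\Phi_t=(\nabla\cdot v_t)(\Phi_t)\det\nabla\Phi_t$.
- Empirical measures of i.i.d. samples from a law in $\mathcal P_2$ converge to it in $\mathcal W_2$ almost surely. Indeed, they converge weakly [17] and their second moments converge by the strong law, which suffices by [18, Theorem 6.9].

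## B Proofs

We first prove the theorem for a general velocity and then treat the Sinkhorn velocity.

### B.1 Complete statement and proof of Theorem 3.1

**Assumption B.1** (as in [14])**.** *Each $V_{q,p}$ is Borel, and there are finite constants $L_0,\dots,L_3$ such that, for all $q,\widetilde q,p,\widetilde p\in\mathcal P_2$ and $x,x'\in\mathbb R^d$,*

$$
\begin{aligned}
\|V_{q,p}\|_{L^2(q)}&\le L_0\big(m_2(q)+m_2(p)\big), &
|V_{q,p}(x)-V_{q,p}(x')|&\le L_1|x-x'|,\\
\|V_{q,p}-V_{\widetilde q,p}\|_{L^2(\widetilde q)}&\le L_2\mathcal W_2(q,\widetilde q), &
\|V_{q,p}-V_{q,\widetilde p}\|_{L^2(q)}&\le L_3\mathcal W_2(p,\widetilde p).
\end{aligned}
$$

Put $L:=L_1+L_2$. If $L=0$, read $(e^{Lt}-1)/L$ as $t$.

**Theorem B.2.** *Let Assumption B.1 hold, and let $q_0,p\in\mathcal P_2$ and $T>0$. There is a unique weak solution $q\in C([0,T];\mathcal P_2)$. For all $N,M$ and all $\eta>0$,*

$$
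\begin{aligned}
\sup_{t\in[0,T]}\mathcal W_2(\widehat q_t^{N,M,\eta},q_t)\le{}& e^{LT}\,\mathcal W_2(\widehat q_0^N,q_0)+L_3\frac{e^{LT}-1}{L}\,\mathcal W_2(\widehat p^M,p)\\
&+C_T\,\eta\,\big[m_2(\widehat q_0^N)+m_2(\widehat p^M)\big],
\end{aligned}\tag{6}
$$

*where $C_T=\frac12L_0e^{L_0T}(e^{LT}-1)$. In particular, the left side tends to zero almost surely as $N,M\to\infty$ and $\eta\to0$.*

*Proof.* Assumption B.1 gives, for all $X,Y\in H$ and all targets $p,\widetilde p$,

$$
\begin{gathered}
\|F_p(X)-F_p(Y)\|\le L\|X-Y\|,\qquad
\|F_p(X)-F_{\widetilde p}(X)\|\le L_3\mathcal W_2(p,\widetilde p),\\
\|F_p(X)\|\le L_0\big(\|X\|+m_2(p)\big).
\end{gathered}\tag{7}
$$

For the first bound, add and subtract $V_{[X],p}(Y)$. The other two restate hypotheses. From here on we use only (7).

By Picard–Lindelöf, every $X_0\in H$ starts a solution $X\in C^1([0,T];H)$ of $\dot X_t=F_p(X_t)$. If $Y$ has defect at most $a$, then

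$$
\|Y_t-X_t\|\le\|Y_0-X_0\|+at+L\int_0^t\|Y_s-X_s\|\,ds.
$$

Gronwall's inequality gives the comparison estimate

$$
\mathcal W_2([Y_t],[X_t])\le\|Y_t-X_t\|\le e^{Lt}\|Y_0-X_0\|+a\,\frac{e^{Lt}-1}{L}. \tag{8}
$$

**Existence.** Take any $X_0$ with law $q_0$. For $\varphi\in C^1_c$, the map $X\mapsto\mathbb E\varphi(X)$ is $C^1$ on $H$, since its Gateaux gradient $\nabla\varphi(X)$ is continuous in $X$. Hence $\frac{d}{dt}\mathbb E\varphi(X_t)=\mathbb E[\nabla\varphi(X_t)\cdot F_p(X_t)]$, and $q_t:=[X_t]$ is a weak solution.

**Uniqueness.** Let $\mu$ be any weak solution. By (7), $\|V_{\mu_t,p}\|_{L^2(\mu_t)}$ is bounded on $[0,T]$ by some constant $K$. Fix $\delta>0$, let $g$ be the density of $\mathcal N(0,\delta^2I)$, and set

$$
\rho_t:=g*\mu_t>0,\qquad j_t:=g*(V_{\mu_t,p}\,\mu_t),\qquad v_t:=j_t/\rho_t .
$$

For fixed $t$, take $(U,Z)$ with law $\mu_t\otimes\mathcal N(0,I)$. Then $\widetilde U:=U+\delta Z$ has law $\rho_t$, and Bayes' formula gives $v_t(\widetilde U)=\mathbb E[F_p(U)\mid\widetilde U]$. In particular, $\mathcal W_2(\mu_t,\rho_t)\le\delta\sqrt d$ and $\|v_t\|_{L^2(\rho_t)}\le K$. Since $F_p(\widetilde U)$ is a function of $\widetilde U$,

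$$
\boxed{\ \|v_t-V_{\rho_t,p}\|_{L^2(\rho_t)}=\big\|\,\mathbb E[F_p(U)-F_p(\widetilde U)\mid\widetilde U]\,\big\|\le L\delta\sqrt d.\ } \tag{9}
$$

We next check that the flow of $v$ transports $\rho$. We have $\rho_t(x)=\mathbb E\,g(x-U)$ and $j_t(x)=\mathbb E[g(x-U)F_p(U)]$. These expressions and their $x$-gradients are Lipschitz in $(x,U)$ for bounded $\|U\|$. Coupling $\mu_s$ and $\mu_t$ optimally therefore shows that they are continuous in $(t,x)$. Testing (1) with $g(x-\cdot)$ now gives $\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0$ pointwise.

Let $\Phi_t$ be the flow of $v$, defined on the open set $D_t$ of points whose trajectories exist up to time $t$. By Liouville's formula, $\rho_t(\Phi_t)\det\nabla\Phi_t$ is constant in time. So $\Phi_t$ pushes $\rho_0|_{D_t}$ to $\rho_t|_{\Phi_t(D_t)}$, and the $\rho_0$-average length of a trajectory is at most $\int_0^T\!\int|v_t|\rho_t\,dx\,dt\le KT$. A trajectory of finite length cannot blow up. Thus $D_T$ has full measure, and $(\Phi_t)_\#\rho_0=\rho_t$.

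Now take $(X_0,Z_0)$ with law $q_0\otimes\mathcal N(0,I)$, and put $Y_t:=\Phi_t(X_0+\delta Z_0)$. Then $[Y_t]=\rho_t$ and $Y_t=Y_0+\int_0^tv_s(Y_s)\,ds$. By Minkowski's inequality and (9), $Y$ is $K$-Lipschitz in $H$ and has defect at most $L\delta\sqrt d$. Hence (8) yields

$$
\mathcal W_2(\mu_t,[X_t])\le\delta\sqrt d+\mathcal W_2(\rho_t,[X_t])\le2e^{Lt}\delta\sqrt d .
$$

The path $X$ depends on neither $\delta$ nor $\mu$. Letting $\delta\to0$ shows that every weak solution equals $[X_t]$.

**Error bound.** Fix the samples. This time let $(X_0,Y_0)$ be an optimal coupling of $q_0$ and $\widehat q_0^N$. By the two previous steps, $[X_t]=q_t$. Define

$$
Y_t:=Y_{t_k}+(t-t_k)F_{\widehat p^M}(Y_{t_k}),\qquad t\in[t_k,t_{k+1}].
$$

By induction on $k$, we have $[Y_t]=\widehat q_t^{N,M,\eta}$, because each step applies to $Y_{t_k}$ the map that (5) applies to the particles.

By (7), each step multiplies $\|Y_{t_k}\|+m_2(\widehat p^M)$ by at most $1+\eta L_0$. So on $[0,T]$ the speed of $Y$ is at most

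$$
S:=L_0e^{L_0T}\big[m_2(\widehat q_0^N)+m_2(\widehat p^M)\big].
$$

For $t\le T$ in $(t_k,t_{k+1})$, it follows that

$$
\|\dot Y_t-F_p(Y_t)\|=\|F_{\widehat p^M}(Y_{t_k})-F_p(Y_t)\|\le L_3\mathcal W_2(\widehat p^M,p)+LS\,(t-t_k).
$$

The sawtooth function $t-t_k$ has average at most $\eta/2$ on every interval starting at $0$. Thus $Y$ has defect at most $L_3\mathcal W_2(\widehat p^M,p)+LS\eta/2$, and (8) gives (6).

Finally, $\widehat q_0^N\to q_0$ and $\widehat p^M\to p$ in $\mathcal W_2$ almost surely. On that event their second moments are bounded, so the right side of (6) tends to zero. ∎

### B.2 Verification for the Sinkhorn velocity

We use the standard description of entropic couplings [7; 15, Section 4]. For $q,p\in\mathcal P_2$, the minimizer $\pi^\varepsilon_{q,p}$ exists and is unique. If both supports are bounded, its density with respect to $q\otimes p$ is $\exp\big((x\cdot y-\alpha(x)-\beta(y))/\varepsilon\big)$ for some bounded measurable $\alpha,\beta$.

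Suppose that $q_0$ and $p$ are supported in the closed ball $B_R$ centered at the origin. Put $\bar R:=e^{2T}R$ and $\kappa:=\bar R^2/\varepsilon$. Let $P$ be the Euclidean projection onto $B_{\bar R}$, and define the truncated velocity

$$
\bar V_{q,p}(x):=V^\varepsilon_{P_\#q,\,P_\#p}(Px).
$$

We show that truncation does not change the dynamics, and that $\bar V$ satisfies (7).

Each of $V^\varepsilon_{q,p}$ and $\bar V_{q,p}$ is a difference $G-G'$ of two barycentric terms, as in (4). Let $\psi\ge0$ be convex and radial. Jensen's inequality and $|Px|\le|x|$ give, for all $q,p\in\mathcal P_2$,

$$
\int\psi(G)\,dq\le\int\psi\,dp,\qquad\int\psi(G')\,dq\le\int\psi\,dq. \tag{10}
$$

Taking $\psi=|x|^2$ proves the growth bound in (7) with $L_0=1$, for both velocities.

**Proposition B.3 (Propagation of bounded support).** *For either velocity, every weak solution is supported in $B_{e^{2t}R}$ at time $t$. So is $\widehat q_t^{N,M,\eta}$ whenever the initial and target samples lie in $B_R$.*

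*Proof.* If the particles lie in $B_r$ at time $t_k$, with $r\ge R$, their speeds during that step are at most $2r$. Since $1+2(t-t_k)\le e^{2(t-t_k)}$, the claim for particles follows by induction.

Now let $q$ be a weak solution, and fix $n\ge2$ and $A>0$. Let $\psi(x)=h(|x|)$, where $h(s)=s^n$ on $[0,A]$ and $h$ follows its tangent line beyond $A$. Then $\psi$ is convex and $C^1$ with bounded gradient. It satisfies $\psi(x)\le|x|^n$ and $x\cdot\nabla\psi(x)\le n\psi(x)$. By convexity,

$$
\nabla\psi(x)\cdot z\le\psi(z)+(n-1)\psi(x)\qquad\text{for all }x,z.
$$

Apply this with $z=G(x)$ and with $z=-G'(x)$, and use (10):

$$
\int\nabla\psi\cdot(G-G')\,dq_t\le R^n+(2n-1)\int\psi\,dq_t .
$$

By (1) and Gronwall's inequality, $R^n+\int\psi\,dq_t\le2R^ne^{2nt}$. Letting $A\to\infty$ gives $(\int|x|^ndq_t)^{1/n}\le2^{1/n}e^{2t}R$. Letting $n\to\infty$ proves the claim. ∎

**Lemma B.4 (Stability of barycentric projections).** *Write $\mathcal T(X,Y):=T^\varepsilon_{[X],[Y]}(X)$. If $X,Y,X',Y'\in H$ take values in $B_{\bar R}$, then*

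$$
\|\mathcal T(X,Y)-\mathcal T(X',Y')\|\le\|Y-Y'\|+\kappa\Delta,\qquad\Delta:=\|X-X'\|+\|Y-Y'\|.
$$

*Proof.* On $[0,1]^2$, view $X,X'$ as functions of the first variable $\omega$, and $Y,Y'$ as functions of the second variable $\sigma$. Let $r(\omega,\sigma)$ be the density of $\pi^\varepsilon_{[X],[Y]}$ evaluated at $(X(\omega),Y(\sigma))$, and define $r'$ likewise. Both integrate to $1$ in each variable separately. Put

$$
\chi^2:=\iint\frac{(r-r')^2}{r+r'}.
$$

The logarithmic mean is at most the arithmetic mean, so $(a-b)\log(a/b)\ge2(a-b)^2/(a+b)$ for $a,b>0$. Therefore

$$
2\varepsilon\chi^2\le\varepsilon\iint(r-r')\log\frac r{r'}=\iint(r-r')\,(X\cdot Y-X'\cdot Y')\le\sqrt2\,\bar R\,\Delta\,\chi .
$$

In the equality, the potentials cancel because $r-r'$ has zero marginals. The last step is Cauchy–Schwarz with weight $r+r'$, together with $|X\cdot Y-X'\cdot Y'|\le\bar R(|X-X'|+|Y-Y'|)$. Hence $\sqrt2\,\chi\le\bar R\Delta/\varepsilon$. Finally,

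$$
\mathcal T(X,Y)-\mathcal T(X',Y')=\int r\,(Y-Y')\,d\sigma+\int(r-r')\,Y'\,d\sigma .
$$

The first term has norm at most $\|Y-Y'\|$ by Jensen's inequality. The second has norm at most $\sqrt2\,\bar R\chi\le\kappa\Delta$ by Cauchy–Schwarz. ∎

**Proposition B.5 (Convergence for the Sinkhorn flow).** *If $q_0$ and $p$ are supported in $B_R$, all conclusions of Theorem B.2 hold for $V^\varepsilon$, with $L_0=1$, $L=1+3\kappa$ and $L_3=1+\kappa$. Uniqueness holds in the whole class $C([0,T];\mathcal P_2)$.*

*Proof.* The lift of $\bar V$ is $X\mapsto\mathcal T(PX,PY)-\mathcal T(PX,PX)$, where $Y$ is any random vector with the target law. Since $P$ is $1$-Lipschitz, Lemma B.4 gives the first bound in (7) with $L=\kappa+(1+2\kappa)$. Coupling two targets optimally gives the second with $L_3=1+\kappa$. The third follows from (10).

The proof of Theorem B.2 used only (7), so it applies to $\bar V$. By Proposition B.3, the velocities $\bar V$ and $V^\varepsilon$ have the same weak solutions and the same particle trajectories on $[0,T]$. ∎

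## C Limitations

The theorem is due to [14], and our contribution is its proof. As in [14], the result concerns the scheme (5) with exact velocities on a finite time interval, and the Sinkhorn case requires bounded supports. It does not cover the two-batch estimator, truncated Sinkhorn iterations, or the optimization of a neural generator.
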